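\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem*{propA}{Property A}
\newcommand{\uh}{\widehat u}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\arctanh}{arctanh}

\begin{document}

\title{When Does Competition Alone Guarantee Diversity\\ in Evolutionary Dynamics?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two haploid sexual species in zero-sum competition under weak selection. Piliouras and Schulman found that genetic diversity persists when each species has two phenotypes. Rabani, Schulman and Sinclair gave a game with three phenotypes per species in which it does not. They asked for other natural conditions that keep entropy bounded away from zero, and proposed the absence of a duality gap as a candidate.

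We first rule out that candidate. In an explicit game with two genes per species, no pure Nash equilibrium and no duality gap, the time-averaged entropy tends to zero from almost every initial population.

Our main result determines which payoff matrices between phenotypes guarantee diversity regardless of how genes encode those phenotypes. Let $M$ have no saddle point. If $M$ is a constant plus a matrix of rank one, then every encoding without a pure Nash equilibrium maintains diversity, from every initial population containing all alleles. For \emph{every} other $M$, there is a deterministic encoding under which at least one such population comes arbitrarily close to a monoculture, although there is no duality gap and every genotype is within one mutation of every phenotype. If genotypes may express phenotypes at random, then for each of these matrices there is also a three-gene encoding, without a pure Nash equilibrium, under which diversity fails from almost every initial population.
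\end{abstract}

\section{Introduction}

When selection is weak compared with recombination, a sexual population stays close to a product distribution over its genes~\cite{Nag}. Its allele frequencies then follow replicator dynamics, the continuous-time form of multiplicative weight updates~\cite{CLPV}. In a fixed environment this process generically ends in a monoculture~\cite{MPP}. Piliouras and Schulman~\cite{PS} therefore let the environment be a second, competing species.

In their model, species $A$ has genotypes $x\in\{0,1\}^n$ and species $B$ has genotypes $y\in\{0,1\}^m$. An encounter pays $u(x,y)$ to $A$ and $-u(x,y)$ to $B$. Let $p_i$ and $q_j$ be the frequencies of allele~$1$, and let $\uh(p,q)$ be the mean of $u$ under the corresponding product distribution. The \emph{Red Queen dynamics} is
\begin{equation}\label{eq:RQ}
\dot p_i=p_i(1-p_i)\frac{\partial\uh}{\partial p_i},\qquad
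\dot q_j=-q_j(1-q_j)\frac{\partial\uh}{\partial q_j}.
\end{equation}
A state is \emph{interior} if it lies in $(0,1)^{n+m}$. The corners of the cube are the monocultures. A corner is a \emph{pure Nash equilibrium} if no change in a single gene strictly benefits the species making it. We write $H(t)$ for the sum of the Shannon entropies of the two populations at time $t$. The strongest notion of diversity considered by Rabani, Schulman and Sinclair~\cite{RSS} is the following.

\begin{propA}
From every interior initial state, $\liminf_{t\to\infty}H(t)>0$.
\end{propA}

When each species has two phenotypes that play a game of Matching Pennies type, and the fixed points are isolated, almost every trajectory is periodic and so keeps its diversity~\cite{PS}. On the other hand, \cite{RSS} gives a game with three phenotypes per species and no pure Nash equilibrium in which $\liminf H(t)=0$ almost everywhere. The same paper proves that something weaker always survives: without a pure Nash equilibrium, every interior trajectory spends an infinite total time above some positive level of entropy.

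In its closing discussion, \cite{RSS} asks what other natural conditions imply Property~A. The candidate proposed there is the vanishing of the \emph{duality gap} of Schulman and Vazirani~\cite{SV},
\[
\min_q\max_p\uh(p,q)-\max_p\min_q\uh(p,q).
\]
The gap is zero exactly when both species can play optimally with product distributions, which they cannot do in the example of~\cite{RSS}. Our first result shows that this is not enough. Say that diversity \emph{collapses} along a trajectory if
\[
\lim_{T\to\infty}\frac1T\int_0^TH(t)\,dt=0.
\]

\begin{theorem}\label{thm:example}
In each of the following cases there is a game with no pure Nash equilibrium in which diversity collapses from every interior state outside an affine subspace of codimension two.
\begin{enumerate}
\item[(i)] $n=m=2$, and the duality gap is zero.
\item[(ii)] $n=1$, $m=2$, and the species have two and three phenotypes respectively.
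\end{enumerate}
\end{theorem}

By part~(i), the periods of high diversity guaranteed by~\cite{RSS} can occupy a vanishing fraction of time even when there is no duality gap. Part~(ii) lowers the phenotype count of the earlier example to the first case beyond~\cite{PS}.

To see how far Property~A does extend, we separate the competition from the genetics. A competition is a real $k\times l$ matrix $M$, whose entry $M_{ab}$ is the payoff to phenotype $a$ of species $A$ against phenotype $b$ of species $B$. Identical phenotypes are merged, so the rows are distinct and so are the columns. We assume that $M$ has no \emph{saddle point}, that is, no entry that is smallest in its row and largest in its column. A \emph{deterministic encoding} is a pair of maps $\phi:\{0,1\}^n\to[k]$ and $\psi:\{0,1\}^m\to[l]$, and it defines the game $u(x,y)=M_{\phi(x),\psi(y)}$. In a \emph{stochastic encoding}, $\phi(x)$ and $\psi(y)$ are probability distributions on phenotypes, and $u$ is the expected payoff.

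A poor encoding can destroy diversity for a trivial reason, by trapping the species at local optima. We exclude this in a strong way. Call a deterministic encoding \emph{flexible} if, for each species,
\begin{enumerate}
\item[(F1)] every genotype is within Hamming distance one of a genotype of every phenotype, and
\item[(F2)] every distribution on phenotypes is induced by some product distribution on genotypes.
\end{enumerate}
Since $M$ has no saddle point, (F1) rules out pure Nash equilibria. By the minimax theorem, (F2) makes the duality gap zero.

Finally, call $M$ \emph{factorable} if $M_{ab}=v+f_ag_b$ for some number $v$ and vectors $f,g$. Our main result is that these are exactly the competitions that guarantee diversity.

\begin{theorem}\label{thm:main}
Let $M$ be a matrix with no saddle point.
\begin{enumerate}
\item[(i)] If $M$ is factorable, then every encoding, deterministic or stochastic, that has no pure Nash equilibrium has Property~A.
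\item[(ii)] If $M$ is not factorable, then Property~A fails for some flexible deterministic encoding. More precisely, there are an interior trajectory, a constant $c>0$ and times $t_j\to\infty$ such that the maximum of $H$ on $[t_j,(1+c)t_j]$ tends to zero.
\item[(iii)] If $M$ is not factorable, then it has a stochastic encoding with three genes in total and no pure Nash equilibrium, in which diversity collapses from almost every initial state. If in addition $M$ has a fully mixed equilibrium, the same holds with two genes per species and zero duality gap.
\end{enumerate}
\end{theorem}

Parts~(ii) and~(iii) have different strengths. The encoding in~(ii) is deterministic and flexible, but the trajectories we exhibit for it lie in a set of measure zero. The failure in~(iii) occurs almost everywhere, but the encoding is stochastic and we do not claim (F1) or (F2) for it.

\medskip\noindent
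{\bf Interpretation of Results:} Every $2\times2$ matrix without a saddle point is factorable. Theorem~\ref{thm:main} thus identifies rank, rather than the number of phenotypes, as the reason for the diversity found in~\cite{PS}. It also shows that no weaker hypothesis on $M$ will do, even if one assumes zero duality gap and the absence of local optima. Rock--Paper--Scissors is not factorable, and neither is the matching game $M=I_k$ for $k\ge3$. Both have fully mixed equilibria, so two asexual populations playing them would conserve a relative entropy and stay diverse forever (see~\cite{HS,PSh}). Two sexual populations need not.

\medskip\noindent
{\bf Organization of the Paper:} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:ex} proves Theorem~\ref{thm:example} by a potential function argument. Section~\ref{sec:main} proves Theorem~\ref{thm:main}; most of it concerns the construction for part~(ii). Section~\ref{sec:disc} lists what remains open.

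\section{Preliminaries}\label{sec:prelim}

We identify a phenotype with the point mass on it, write $\one$ for an all-ones vector, and put $M(\sigma,\tau)=\sigma^{\mathsf T}M\tau$. If $P$ and $Q$ are the phenotype distributions induced by $p$ and $q$, then $\uh(p,q)=M(P,Q)$. With $\logit p=\log\frac p{1-p}$, the dynamics reads
\[
\frac d{dt}\logit p_i=\frac{\partial\uh}{\partial p_i},\qquad
\frac d{dt}\logit q_j=-\frac{\partial\uh}{\partial q_j}.
\]
Adding a constant to $u$ has no effect, and multiplying $u$ by a positive constant rescales time. Replacing $u$ by $-u^{\mathsf T}$ exchanges the species.

We use two standard facts. First, the set of limit points of a trajectory in the cube is compact, connected and invariant. Second, a bounded trajectory of the Euclidean gradient flow of a real analytic function converges to a single point (\L ojasiewicz~\cite{Loj}).

For $f:\{0,1\}^n\to\mathbb R$, we also write $f$ for its multilinear extension. The \emph{selection flow} of $f$ is $\dot p_i=p_i(1-p_i)\,\partial f/\partial p_i$. A genotype is a \emph{local maximum} of $f$ if no neighbor has a strictly larger value.

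\begin{lemma}\label{lem:flow}
If an interior forward trajectory of the selection flow of $f$ has a corner $x$ as a limit point, then it converges to $x$, and $x$ is a local maximum of $f$.
\end{lemma}

\begin{proof}
The substitution $p_i=\sin^2(\xi_i/2)$, with $\xi_i\in(0,\pi)$, turns the flow into $\dot\xi=\nabla_\xi f$. So the trajectory converges. If flipping gene $i$ of $x$ increased $f$, the frequency of the flipped allele would eventually be increasing, and could not tend to zero.
\end{proof}

\section{Proof of Theorem~\ref{thm:example}}\label{sec:ex}

\subsection{The two games}

With rows and columns in the order $00,10,01,11$, \emph{Game~I} is
\[
u=\left[\begin{array}{rrrr}
0&0&0&0\\
2&1&1&-4\\
-4&1&1&2\\
-2&2&2&-2
\end{array}\right].
\]
Its first row is zero and every row sums to zero. Hence the genotype $00$ for $A$ and the uniform distribution for $B$ both guarantee the value $0$, and there is no duality gap.

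\emph{Game~II} consists of the two middle rows, selected by a single gene of $A$. In this game we let $p_1$ be the frequency of the upper row and put $p_2=1-p_1$.

Neither game has a pure Nash equilibrium. In each column the only local maximum for $A$ is the entry $2$, and from each such entry $B$ can lower the payoff by changing one gene.

We treat the two games together. Put $\epsilon_j=1-2q_j$, $\beta_j=\arctanh\epsilon_j$, and
\[
S=p_1+p_2,\qquad D=p_1-p_2,\qquad g=\frac{\epsilon_1+\epsilon_2}2,\qquad h=\frac{\epsilon_1-\epsilon_2}2,\qquad E=\epsilon_1\epsilon_2=g^2-h^2.
\]
In both games
\begin{equation}\label{eq:beta}
\uh=3Dg-SE,\qquad \dot\beta_j=-\tfrac32D+S\epsilon_{3-j}.
\end{equation}
In Game~I,
\begin{equation}\label{eq:pI}
\frac d{dt}\logit p_1=3g-E,\qquad \frac d{dt}\logit p_2=-3g-E.
\end{equation}
Let $\alpha=\logit p_1-\logit p_2$ in Game~I, and $\alpha=\logit p_1$ in Game~II. Then $\dot\alpha=6g$ in both. The exceptional subspace will be
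\[
\Sigma=\{p_1=p_2,\ q_1+q_2=1\}.
\]
Fix an interior trajectory, and let $\Omega$ be its set of limit points.

\subsection{Potential functions}

As in the example of~\cite{RSS}, the two genes of $B$ are drawn toward each other. The difference $\Delta=\beta_1-\beta_2$ has the sign of $h$, and $\dot\Delta=-2Sh$. Therefore
\begin{equation}\label{eq:sync}
\Delta\text{ converges to a finite limit}\qquad\text{and}\qquad\int_0^\infty S|h|\,dt<\infty.
\end{equation}
We also use a potential of the usual relative entropy type,
\[
V=V_A+\log\cosh\beta_1+\log\cosh\beta_2\ \ge0.
\]
Here $V_A=-\log((1-p_1)(1-p_2))$ in Game~I, and $V_A$ is half of this expression in Game~II. The last two terms of $V$ have total derivative $-3Dg+2SE$. The derivative of $V_A$ is $\uh$ in Game~I and $3Dg$ in Game~II. Thus
\begin{equation}\label{eq:V}
\dot V=S(g^2-h^2)\ \text{ in Game~I},\qquad \dot V=2S(g^2-h^2)\ \text{ in Game~II}.
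\end{equation}
By~\eqref{eq:sync}, $V$ has a limit $V_\infty\in[0,\infty]$.

\subsection{The dynamics when the potential is bounded}

\begin{lemma}\label{lem:bounded}
If $V_\infty<\infty$, then the trajectory lies in $\Sigma$.
\end{lemma}

\begin{proof}
The $\beta_j$ are bounded and the $p_i$ are bounded away from $1$, so $V$ and $\Delta$ are finite and constant on $\Omega$. By \eqref{eq:sync} and~\eqref{eq:V}, the function $S(g^2+h^2)$ is integrable. Its derivative is bounded, so it tends to zero. Hence every point of $\Omega$ has $S=0$ or $\epsilon=0$.

At most two points of $\Omega$ have $S=0$, because $\sum_j\log\cosh\beta_j$ is strictly convex on each line of constant $\Delta$. A point of $\Omega$ with $S>0$ has $\epsilon=0$ along its whole orbit, so $D=0$ by~\eqref{eq:beta}; the value of $V$ then determines the point. So $\Omega$ is finite. Being connected, it is a single point.

Suppose $S=0$ at this point, which is possible only in Game~I. If $\epsilon\ne0$ there, the larger of the two rates in~\eqref{eq:pI} tends to $3|g|-g^2+h^2>0$, which contradicts $p\to0$. So $(p,\epsilon)\to0$. Consider $W=V-\Delta^2/8$. Since $h\Delta\ge2h^2$,
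\[
\dot W=S\bigl(g^2-h^2+\tfrac12h\Delta\bigr)\ge0.
\]
Once $|\beta_1|,|\beta_2|\le1$, we have $\sum_j\log\cosh\beta_j\ge(\beta_1^2+\beta_2^2)/4\ge\Delta^2/8$, and so $W\ge V_A>0$. This contradicts $W\to0$.

The limit therefore has $\epsilon=0$ and $p_1=p_2\in(0,1)$. Put $\beta=(\beta_1+\beta_2)/2$. By the mean value theorem, $g=c_1(t)\beta$ and $D=c_2(t)\alpha$, where $c_1,c_2$ are bounded and have positive limits. Thus
\[
\frac d{dt}\begin{pmatrix}\alpha\\ \beta\end{pmatrix}
=\begin{pmatrix}0&6c_1\\-\frac32c_2&Sc_1\end{pmatrix}\begin{pmatrix}\alpha\\ \beta\end{pmatrix}.
\]
The matrix converges to one with positive trace and determinant, whose eigenvalues have positive real parts. Hence some positive definite quadratic form in $(\alpha,\beta)$ is nondecreasing for all large $t$. As $(\alpha,\beta)\to0$, this solution of the linear system vanishes for large $t$, and so for all $t$. That is, the trajectory lies in $\Sigma$.
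\end{proof}

\subsection{The dynamics when the potential is unbounded}

\begin{lemma}\label{lem:unbounded}
If $V_\infty=\infty$, then the orbit of every point of $\Omega$ converges to a corner.
\end{lemma}

\begin{proof}
We first show that, at points of $\Omega$, $p_i=1$ implies $p_{3-i}=0$. This is automatic in Game~II. In Game~I let $\xi=\logit p_1+\logit p_2$. Whenever $\xi\ge0$ we have $S\ge1$, so $\dot\xi=-2E\le2h^2\le2S|h|$. By~\eqref{eq:sync}, $\xi$ is bounded above, which gives the implication.

Since $V\to\infty$ and $\Delta$ is bounded, every point of $\Omega$ now satisfies $\epsilon_1=\epsilon_2=\pm1$ or $\{p_1,p_2\}=\{0,1\}$. In the first case $B$ is stationary, and each gene of $A$ is under constant nonzero selection. In the second case $A$ is stationary, and the selection on gene $j$ of $B$ is $\mp\frac32+\epsilon_{3-j}$. This has a fixed sign and magnitude at least $\frac12$. In either case the orbit converges to a corner.
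\end{proof}

Now let the trajectory start outside $\Sigma$, so that $V_\infty=\infty$ by Lemma~\ref{lem:bounded}. Any weak limit, as $T\to\infty$, of its empirical measures on $[0,T]$ is an invariant probability measure supported on $\Omega$. By invariance, Lemma~\ref{lem:unbounded} and bounded convergence, entropy has integral zero against such a measure. Hence diversity collapses. This proves Theorem~\ref{thm:example}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{Factorable matrices}

For part~(i) we use the reduction to a planar conservative system found in~\cite{PS}, which was later applied to hidden bilinear games in~\cite{VFP}. The additional point is that the absence of pure equilibria lets the conserved quantity control every interior trajectory, with no genericity assumption.

Any encoding of a factorable matrix has the form $u(x,y)=v+f(x)g(y)$. Assume that it has no pure Nash equilibrium.

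\begin{claim}\label{cl:sign}
Each of the functions $f,-f,g,-g$ is positive at all of its local maxima.
\end{claim}

\begin{proof}
Both $f$ and $g$ take positive and negative values. Otherwise one species would have a genotype that is a best response to everything, and this genotype together with a best response to it would be a pure equilibrium.

If $x$ is a local maximum of $f$ with $f(x)\le0$, then $x$ and a global maximizer of $g$ form a pure equilibrium. If $y$ is a local maximum of $g$ with $g(y)\le0$, then a global minimizer of $f$ and $y$ form one. The other two cases follow from $fg=(-f)(-g)$.
\end{proof}

Let $\Phi(s)$ and $\Psi(r)$, for $s,r\in\mathbb R$, be the trajectories of the selection flows of $f$ and $g$ through interior points $\Phi(0)=p(0)$ and $\Psi(0)=q(0)$. The solution of~\eqref{eq:RQ} is $(\Phi(s(t)),\Psi(r(t)))$, where
\[
\dot s=g(\Psi(r)),\qquad\dot r=-f(\Phi(s)),\qquad s(0)=r(0)=0.
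\]
Differentiating shows that, for all $t$,
\begin{equation}\label{eq:energy}
\int_0^{s(t)}f(\Phi(s'))\,ds'+\int_0^{r(t)}g(\Psi(r'))\,dr'=0.
\end{equation}
Suppose the state tends to a corner $(x,y)$ along times $t_j$. Then $|s(t_j)|$ and $|r(t_j)|$ tend to infinity, and after passing to a subsequence their signs are fixed. If $s(t_j)\to+\infty$, then Lemma~\ref{lem:flow} and Claim~\ref{cl:sign} give $f(\Phi(s))\to f(x)>0$ as $s\to+\infty$. If $s(t_j)\to-\infty$, the same statements for $-f$ give $f(\Phi(s))\to f(x)<0$ as $s\to-\infty$. In both cases the first integral in~\eqref{eq:energy} tends to $+\infty$ along $t_j$. So does the second, by the same argument. This contradiction proves part~(i).

\subsection{Outline of the construction}

From now on $M$ is not factorable, and we scale it so that $|M_{ab}|\le1$.

For part~(ii) we make each species oscillate between a monoculture and a second state. In~\cite{RSS} the oscillation grows because intermediate genotypes have an inferior phenotype. An arbitrary $M$ need not supply a phenotype with the right payoffs, so we manufacture one as a \emph{mixture}. A deterministic encoding can do this by reading a random number from its own polymorphic genes, arranged so that they all approach fixation at the other end of the oscillation.

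Flexibility causes a second difficulty. Under (F1), a best response is always one mutation away from the monoculture, and the mutant allele grows whenever the population is there. We arrange that each such allele is harmful in the mixed state, and that the species spends most of each cycle in that state.

\subsection{Choosing the mixtures}

Call $A$ \emph{flat} if the rows of $M$ lie on a line. Equivalently, the columns of $M$ together with $\one$ span a space of dimension at most two. Call $B$ flat if the columns of $M$ lie on a line.

We need Shapley's observation~\cite{Sha} that a matrix without a saddle point has rows $a_1,a_2$ and columns $b_1,b_2$ with
\begin{equation}\label{eq:MP}
\min\{M(a_1,b_1),M(a_2,b_2)\}>\max\{M(a_1,b_2),M(a_2,b_1)\}.
\end{equation}
Here is the proof. Choose a threshold, not equal to any entry, strictly between the pure maximin and minimax values. Every row then has a low entry and every column has a high one. Take a row $a_1$ whose set of high columns is maximal under inclusion, a low entry $(a_1,b_2)$, and a high entry $(a_2,b_2)$. By maximality, some column $b_1$ is high for $a_1$ and low for $a_2$.

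The species cannot both be flat. If $A$ is flat, then $M_{ab}=c_b+f_ag_b$, and $g$ is not constant by~\eqref{eq:MP}. If $B$ is also flat, then all rows lie in the span of $\one$ and $g$. So $c=v\one+tg$ for some $v,t$, and $M_{ab}=v+(f_a+t)g_b$ is factorable. Exchanging the species if necessary, we assume that \emph{$A$ is not flat}.

\begin{lemma}\label{lem:pivot}
There are phenotypes $a_1,b_1$, distributions $\sigma,\tau$, and a number $v$ such that $\sigma$ has full support, the vectors $\one,Mb_1,M\tau$ are linearly independent, and
\begin{equation}\label{eq:pivot}
M(a_1,\tau)=M(\sigma,\tau)=M(\sigma,b_1)=v<M(a_1,b_1).
\end{equation}
Some row $a_0$ has $\gamma:=v-M(a_0,\tau)>0$. Moreover:
\begin{enumerate}
\item[(a)] if $B$ is not flat, then $\tau$ has full support and some column $b_0$ has $\gamma':=M(\sigma,b_0)-v>0$;
\item[(b)] if $B$ is flat, then all columns lie on the segment from column $b_1$ to a column $b_2$, and $\tau$ is a proper mixture of $b_1$ and $b_2$.
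\end{enumerate}
\end{lemma}

\begin{proof}
Start from~\eqref{eq:MP}. If $B$ is flat, write $M_{ab}=c_a+f_ag_b$ with $g_{b_1}>g_{b_2}$. Then $f_{a_1}>0>f_{a_2}$, so \eqref{eq:MP} remains true when $b_1$ and $b_2$ are replaced by the maximizer and minimizer of $g$. Make this replacement and put $\tau'=b_2$. The columns $Mb_1$ and $M\tau'$ span all the columns. Since $A$ is not flat, $\one,Mb_1,M\tau'$ are independent.

If $B$ is not flat, choose $\tau'$ of full support near $b_2$, with $\one,Mb_1,M\tau'$ independent. This excludes only a proper linear subspace, because $Mb_1$ is not constant and $A$ is not flat.

In either case choose $\sigma'$ of full support near $a_2$. If $B$ is not flat, require also that $\one,M^{\mathsf T}a_1,M^{\mathsf T}\sigma'$ be independent, which is possible for the same reason.

The $2\times2$ game on $\{a_1,\sigma'\}\times\{b_1,\tau'\}$ still satisfies~\eqref{eq:MP}. Let $(\sigma,\tau)$ be its fully mixed equilibrium and $v$ its value. This gives~\eqref{eq:pivot}, the statements about supports, and the independence. The vector $M\tau$ is not constant and has mean $v$ under the full-support distribution $\sigma$, so $a_0$ exists. In case~(a), $b_0$ exists likewise.
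\end{proof}

\subsection{The encoding}

Each species has \emph{core} genes and \emph{auxiliary} genes. We write a genotype as $(x,w)$, where $x$ is the core part, and let $|w|$ be the number of auxiliary genes that are on, meaning that they carry allele~$1$.

The next lemma obtains flexibility from the syndrome construction familiar from Hamming codes. For $c\in\mathbb F_2^k$, let $\pi(c)\in[k]$ be the position of the first nonzero coordinate, with $\pi(0)=k$.

\begin{lemma}\label{lem:complete}
Give each auxiliary gene $i$ a label $c_i\in\mathbb F_2^k$, using every label at least three times. Suppose $\phi(x,w)$ is defined for $|w|\le1$, and that for each $x$ these values include all $k$ phenotypes. Put $\phi(x,w)=\pi(\sum_iw_ic_i)$ for $|w|\ge2$. Then $\phi$ satisfies (F1) and (F2).
\end{lemma}

\begin{proof}
For $w=0$, (F1) is the hypothesis. If $|w|\ge1$, then for any label we can flip a gene with that label and be left with at least two genes on: turn one on if possible, and otherwise turn one of the three or more off. So the sum of labels can be moved to any value, and (F1) follows.

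For (F2), let $\mu$ be a distribution on $[k]$. Fix two genes with label $0$ to be on. For each $a$, let one gene labeled by the $a$th unit vector be on with probability $\mu_a/(\mu_a+\dots+\mu_k)$, reading $0/0$ as $1$. Fix the remaining genes to be off. The phenotype then has distribution $\mu$.
\end{proof}

The construction has four parameters, chosen in the order $\varepsilon,R,\eta,d$. Take $\varepsilon>0$ so small that $4\varepsilon<\gamma$ and $\sigma-\varepsilon(a_1-\sigma)$ has positive entries. If $B$ is not flat, require the same of $\gamma'$ and $\tau-\varepsilon(b_1-\tau)$. Take an integer $R\ge4$ with
\begin{equation}\label{eq:R}
(3/4)^R<\frac{\varepsilon}{1+\varepsilon}.
\end{equation}
The small number $\eta>0$ and the large integer $d$ are fixed in Section~\ref{sec:param}.

\medskip\noindent
{\bf Species $A$.} Define the distributions
\[
\mu_2=\sigma-\varepsilon(a_1-\sigma),\qquad\mu_1=\mu_2+\eta(a_0-\sigma).
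\]
Choose maps $\ell_1,\ell_2:\mathbb Z_d\to[k]$ that send the uniform distribution to within $1/d$ of $\mu_1$ and $\mu_2$ in each coordinate.

The core consists of $R$ rings, each of $N=2d+1$ genes. A ring is \emph{active} if exactly two of its genes are on. Its \emph{reading} is then their cyclic distance, an element of $\{1,\dots,d\}$. Each reading arises from exactly $N$ pairs. Let $\omega(x)\in\mathbb Z_d$ be the sum of the readings of the active rings, and put $\omega(x)=*$ if there are none. Set
\[
\phi(x,0)=\begin{cases}
a_1&\text{if no ring is active,}\\
\ell_1(\omega(x))&\text{if exactly one ring is active,}\\
\ell_2(\omega(x))&\text{otherwise.}
\end{cases}
\]
There is one auxiliary gene for each pair $(\omega,c)\in(\mathbb Z_d\cup\{*\})\times\mathbb F_2^k$, and its label is $c$. When it is the only auxiliary gene that is on, the phenotype is $\pi(c)$ if $\omega(x)=\omega$, and $a_0$ otherwise. Lemma~\ref{lem:complete} completes the definition of $\phi$.

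\medskip\noindent
{\bf Species $B$, if it is not flat.} Use the same construction with $l,b_1,b_0,\tau$ in place of $k,a_1,a_0,\sigma$, and with $\eta$ replaced by $0$.

\medskip\noindent
{\bf Species $B$, if it is flat.} Use one core gene $y$, with $\psi(0,0)=b_1$ and $\psi(1,0)=b_2$, and three auxiliary genes for each label $c\in\mathbb F_2^l$. When a single auxiliary gene is on and its label is $c$, the phenotype is $\pi(c)$, unless $\pi(c)=\psi(y,0)$, in which case it is $\psi(1-y,0)$. Again Lemma~\ref{lem:complete} completes the definition.

\medskip
In all cases the encoding is flexible.

\subsection{The reduced dynamics}

The map $\phi$ is unchanged by rotating a ring or permuting the rings. These symmetries act transitively on the core genes. So the states in which all core genes of $A$ have a common frequency $p$ form an invariant set. On this set the rings are independently active with probability
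\[
\theta(p)=\binom N2p^2(1-p)^{N-2},
\]
and their readings are independent and uniform. Hence $\uh$ depends on $p$ only through $\theta$, and is a polynomial in $\theta$. By symmetry,
\[
\dot p=\frac{p(1-p)\theta'(p)}{RN}\,\frac{\partial\uh}{\partial\theta}.
\]
The first factor is a polynomial that is positive on $(0,2/N)$ and vanishes at both ends. An antiderivative $s$ of its reciprocal therefore maps $(0,2/N)$ onto $\mathbb R$, and satisfies $\dot s=\partial\uh/\partial\theta$. As $s$ runs from $-\infty$ to $\infty$, $\theta$ increases from $0$ to $\theta_*:=\theta(2/N)$. Note that
\begin{equation}\label{eq:thetastar}
\theta_*\to2e^{-2}>1/4\qquad\text{as }d\to\infty.
\end{equation}
If $B$ is not flat, define its coordinates $r$ and $\rho$ in the same way, with $\rho_*=\theta_*$.

If $B$ is flat, write each column as $Mb=(1-\rho_b)Mb_1+\rho_bMb_2$. Since the columns are distinct, $\rho_b\in(0,1)$ unless $b\in\{b_1,b_2\}$. The payoff $\uh$ depends on the state of $B$ only through the population mean $\rho$ of $\rho_b$. By construction, the genotypes $(0,0)$ and $(1,0)$ are a strict local minimum and a strict local maximum of $\rho$. They are thus a source and a sink of its selection flow, and the open edge between them is an orbit. The basins of the source and sink are relatively open in the cube, so some \emph{interior} orbit $\Psi(r)$ also runs from one to the other. Start $B$ on this orbit. It stays there, moving according to $\dot r=-\partial\uh/\partial\rho$, and $\rho$ increases with $r$ from $0$ to $\rho_*:=1$. In this case the single coordinate $r$ describes all the genes of $B$.

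From now on let $w_i$ denote the frequencies of the auxiliary genes of the non-flat species, and put $z_i=\logit w_i$. We have found a family of interior trajectories described by
\begin{equation}\label{eq:red}
\dot s=\partial_\theta U(\theta,\rho,w),\qquad
\dot r=-\partial_\rho U(\theta,\rho,w),\qquad
\dot z_i=Z_i(\theta,\rho,w).
\end{equation}
Here $\theta=\theta(s)$ and $\rho=\rho(r)$, the polynomial $U$ is the mean payoff, and $Z_i=\pm\partial U/\partial w_i$ satisfies $|Z_i|\le2$. When $s$, $r$ and all the $z_i$ tend to $-\infty$, every allele frequency tends to $0$, and so $H\to0$.

\subsection{A criterion for spiraling outward}

Far from the origin, \eqref{eq:red} is nearly piecewise constant. This is the classical approach to heteroclinic cycles~\cite{GH,HS}, and we prove the version we need.

Write $U(\theta,\rho)$ for $U(\theta,\rho,0)$. Suppose that, for all $\theta\in[0,\theta_*]$ and $\rho\in[0,\rho_*]$,
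\begin{equation}\label{eq:S1}
\partial_\theta U(\theta,0)<0<\partial_\theta U(\theta,\rho_*),\qquad
\partial_\rho U(0,\rho)<0<\partial_\rho U(\theta_*,\rho).
\end{equation}
Let $(\theta_h,\rho_h)$, for $h=1,\dots,4$, be the vertices $(0,0)$, $(0,\rho_*)$, $(\theta_*,\rho_*)$, $(\theta_*,0)$. They correspond to the quadrants $(-,-)$, $(-,+)$, $(+,+)$, $(+,-)$ of the $(s,r)$ plane. Let $X_h$, $Y_h$ and $Z_{i,h}$ be the values of $|\partial_\theta U|$, $|\partial_\rho U|$ and $Z_i$ at vertex $h$, with $w=0$.

Consider the polygonal path that starts at $(0,-1)$ and moves in each quadrant with the velocity $(\partial_\theta U,-\partial_\rho U)$ of the corresponding vertex. It crosses the four quadrants in times
\[
T_1=\frac1{Y_1},\qquad T_2=\frac{X_1T_1}{X_2},\qquad T_3=\frac{Y_2T_2}{Y_3},\qquad T_4=\frac{X_3T_3}{X_4}.
\]
At time $T=\sum_hT_h$ it reaches $(0,-\lambda)$, where
\[
\lambda=Y_4T_4=\frac{X_1X_3}{X_2X_4}\cdot\frac{Y_2Y_4}{Y_1Y_3}.
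\]

\begin{lemma}\label{lem:spiral}
Suppose that \eqref{eq:S1} holds, that $\lambda>1$, and that for every $i$
\begin{equation}\label{eq:S2}
\sum_h\frac{T_h}TZ_{i,h}<-3(\lambda-1).
\end{equation}
Then there are a solution of~\eqref{eq:red}, a constant $c>0$ and times $t_j\to\infty$ such that $s$, $r$ and all the $z_i$ tend to $-\infty$ uniformly on $[t_j,(1+c)t_j]$.
\end{lemma}

\begin{proof}
Say that a state has \emph{size $L$} if $s=0$, $r=-L$, and $z_i\le-3TL$ for all $i$. Take any sequence of such states with $L\to\infty$, and follow each for time $\frac54TL$. Since $|Z_i|\le2$, we have $z_i\le-TL/2$ throughout, so $w\to0$ uniformly.

The rescaled paths $t\mapsto(s(Lt),r(Lt))/L$ on $[0,\frac54T]$ are uniformly Lipschitz. Let $(\bar s,\bar r)$ be the uniform limit of a subsequence. While this limit lies in an open quadrant, its velocity is that of the corresponding vertex. While $\bar r\ne0$, condition~\eqref{eq:S1} makes $\bar s$ strictly monotone, in the direction of the sign of $\bar r$. While $\bar s\ne0$, it makes $\bar r$ strictly monotone, in the direction opposite to the sign of $\bar s$. So the limit crosses each half-axis without delay, and must be the polygonal path. Hence the whole sequence converges to that path.

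The polygonal path crosses $\bar s=0$ at time $T$. So at some time $(T+o(1))L$ the true solution has $s=0$ and $r=-L'$, where $L'=(\lambda+o(1))L$. At that time, by bounded convergence and~\eqref{eq:S2},
\[
z_i\le\Bigl(-3T+\sum_hT_hZ_{i,h}+o(1)\Bigr)L<-3TL'
\]
for large $L$. The new state therefore has size $L'$. As the sequence of starting states was arbitrary, the error terms are uniform over states of size $L$.

Start from a state of large enough size and iterate. The sizes satisfy $L_{j+1}/L_j\to\lambda>1$, and the state of size $L_j$ is reached at a time $O(L_j)$. Between $T_1L_j/3$ and $2T_1L_j/3$ time units later, $s$, $r$ and all the $z_i$ are at most a negative constant times $L_j$. These intervals prove the lemma.
\end{proof}

\subsection{Choosing the parameters}\label{sec:param}

We verify the hypotheses of Lemma~\ref{lem:spiral}. Let $P(\theta)$ and $Q(\rho)$ be the phenotype distributions at $w=0$. If $B$ is flat, use the payoff-equivalent distribution $Q(\rho)=(1-\rho)b_1+\rho b_2$.

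We first bound $Z_{i,h}$ in a way that does not depend on $i$. Let $d$ be so large that $1/d\le\varepsilon$ and $\theta_*>1/4$. At $\theta=\theta_*$, each value of $\omega(x)$ has probability at most $\max\{1/d,(3/4)^R\}\le\varepsilon$. A carrier of a single auxiliary allele of $A$ then has phenotype $a_0$ with probability at least $1-\varepsilon$. Since $Z_{i,h}$ is the payoff of such a carrier minus the mean payoff,
\begin{equation}\label{eq:ZA}
Z_{i,h}\le\overline Z^A_h:=M(a_0,Q(\rho_h))-U(\theta_h,\rho_h)+2\varepsilon+2\cdot[\theta_h=0],
\end{equation}
where the bracket is an indicator. If $B$ is not flat, its auxiliary genes similarly satisfy
\begin{equation}\label{eq:ZB}
Z_{i,h}\le\overline Z^B_h:=U(\theta_h,\rho_h)-M(P(\theta_h),b_0)+2\varepsilon+2\cdot[\rho_h=0].
\end{equation}
It suffices to prove \eqref{eq:S1}, the bound $\lambda>1$, and \eqref{eq:S2} with these upper bounds in place of $Z_{i,h}$. These are open conditions on $\theta_*$, $\rho_*$ and the coefficients of $P$ and $Q$, which are polynomials of degree at most $R$. All these data converge as $d\to\infty$. So we may check the conditions at the limit, for one value of $\eta$, and then take $d$ large.

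In the limit $\theta_*=2e^{-2}$, and
\[
P(\theta)=\sigma+F(\theta)(a_1-\sigma)+\eta K(\theta)(a_0-\sigma),\qquad Q(\rho)=\tau+G(\rho)(b_1-\tau),
\]
where
\[
F(\theta)=(1+\varepsilon)(1-\theta)^R-\varepsilon,\qquad K(\theta)=R\theta(1-\theta)^{R-1}.
\]
Here $G=F$ if $B$ is not flat, and $G(\rho)=1-\rho/\tau_{b_2}$ if it is. Both $F$ and $G$ equal $1$ at zero and have negative derivative on their intervals. By~\eqref{eq:R}, \eqref{eq:thetastar} and Lemma~\ref{lem:pivot},
\[
F_*:=F(\theta_*)\in(-\varepsilon,0),\qquad G_*:=G(\rho_*)<0.
\]
Put $\kappa=M(a_1,b_1)-v>0$. Expanding $M(P,Q)$ with~\eqref{eq:pivot} gives
\begin{equation}\label{eq:U}
U(\theta,\rho)=v+F_\eta(\theta)G(\rho)-\eta\gamma K(\theta),\qquad
F_\eta:=\kappa F+\eta M(a_0-\sigma,b_1-\tau)K.
\end{equation}

\medskip\noindent
{\bf The case $\eta=0$.} Now $U=v+\kappa FG$, so \eqref{eq:S1} holds, $\lambda=1$, and $T_h=T_1/|F(\theta_h)G(\rho_h)|$. Regard the weights $T_h/T$ as a probability distribution on the four vertices. Under it, $\theta$ and $\rho$ are independent, and $F$ and $G$ have mean zero. Thus $P$, $Q$ and $U$ have means $\sigma$, $\tau$ and $v$. The event $\theta=0$ has probability $|F_*|/(1+|F_*|)<\varepsilon$. By~\eqref{eq:ZA},
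\[
\sum_h\frac{T_h}T\,\overline Z^A_h\le-\gamma+4\varepsilon<0.
\]
If $B$ is not flat, then $G_*=F_*$, and \eqref{eq:ZB} gives the bound $-\gamma'+4\varepsilon<0$ in the same way. So \eqref{eq:S1} and \eqref{eq:S2} hold at $\eta=0$. By continuity they hold for all small $\eta>0$.

\medskip\noindent
{\bf Small $\eta>0$.} It remains to show that $\lambda>1$. By~\eqref{eq:U}, $\partial_\rho U=F_\eta(\theta)G'(\rho)$ is a product, so $Y_2Y_4=Y_1Y_3$. For small $\eta$ we have $F_\eta'<0$, and
\[
\partial_\theta U=F_\eta'(\theta)\bigl(G(\rho)-\chi(\theta)\bigr),\qquad\chi:=\eta\gamma K'/F_\eta'=O(\eta).
\]
Since $K'(\theta)=R(1-\theta)^{R-2}(1-R\theta)$ and $R\theta_*>1$, we have $\chi(0)<0<\chi(\theta_*)$. Therefore
\[
\lambda=\frac{1-\chi(0)}{|G_*|+\chi(0)}\cdot\frac{|G_*|+\chi(\theta_*)}{1-\chi(\theta_*)}>\frac1{|G_*|}\cdot|G_*|=1.
\]

Fix such an $\eta$, and then a large $d$. Lemma~\ref{lem:spiral} gives an interior trajectory of a flexible deterministic encoding along which $H\to0$ uniformly on $[t_j,(1+c)t_j]$. This proves part~(ii).

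\subsection{Stochastic encodings}

For part~(iii) we realize the games of Section~\ref{sec:ex}, up to scale and an additive constant, as encodings of $M$.

Let $u'$ be Game~II with the species exchanged, so that $A$ has two genes and $B$ has one. With the data of Lemma~\ref{lem:pivot}, put $\psi(0)=b_1$ and $\psi(1)=\tau$. Because $\one,Mb_1,M\tau$ are independent, for each genotype $x$ there is a vector $\xi_x$ whose entries sum to zero and which satisfies $M(\xi_x,\psi(y))=u'(x,y)$ for $y=0,1$. Since $\sigma$ has full support, $\phi(x)=\sigma+c\xi_x$ is a distribution for small $c>0$. The resulting game is $v+cu'$, and Theorem~\ref{thm:example}(ii) applies.

Now suppose that $M$ has a fully mixed equilibrium $(\sigma^*,\tau^*)$ of value $v^*$. Then $M_{ab}-v^*=M(a-\sigma^*,b-\tau^*)$, and this matrix has rank at least two because $M$ is not factorable. So there are vectors $\xi_1,\xi_2,\zeta_1,\zeta_2$, each with entries summing to zero, such that $M(\xi_i,\zeta_j)=[i=j]$. Evaluate the functions $D,S,g,E$ of Game~I at genotypes, and for small $c>0$ put
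\[
\phi(x)=\sigma^*+c\bigl(3D(x)\xi_1-S(x)\xi_2\bigr),\qquad
\psi(y)=\tau^*+c\bigl(g(y)\zeta_1+E(y)\zeta_2\bigr).
\]
The resulting game is $v^*+c^2(3Dg-SE)$, and Theorem~\ref{thm:example}(i) applies. This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\section{Discussion}\label{sec:disc}

We end with the limits of these results and the questions they leave.
\begin{enumerate}
\item Theorem~\ref{thm:main} classifies the competitions that guarantee diversity under all encodings without a pure equilibrium. A particular encoding of a non-factorable matrix may still have Property~A. For example, two copies of Matching Pennies played on disjoint genes evolve independently, and each keeps its diversity. Any further sufficient condition must therefore use information about the encoding beyond flexibility.

\item For deterministic encodings of a general $M$, we prove failure only on a set of measure zero. That settles Property~A as defined in~\cite{RSS}, but not its almost-everywhere version. Does every non-factorable matrix without a saddle point have a flexible deterministic encoding that loses diversity on a set of positive measure? A test case is
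\[
\left[\begin{array}{rrr}2&-2&-1\\-2&2&-1\end{array}\right],
\]
where the third phenotype of $B$ does better than an even mixture of the other two.

\item The number of genes in Theorem~\ref{thm:main}(ii) depends on the entries of $M$ as well as on its dimensions. We do not know whether it can be bounded in terms of $k$ and $l$ alone.
\end{enumerate}

\end{document}
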